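# The Price of Strong Rationality: Time and Data in the Inverse Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse correlated equilibrium (MaxEnt ICE) predicts play in a game without estimating the players' utility function. It requires the prediction to be as rational as the observed play under every linear utility at once. This makes the problem convex, but it replaces one unknown utility vector by one for each deviation. We ask how many observations this costs, and whether another efficient method could avoid the cost.

For games with few features, we determine the exponent of the sample complexity of prediction in log loss, for external, internal and swap deviations. For example, with $A$ actions and swap-regret tolerance $\gamma$, matching a forecaster who knows the utility takes a number of observations independent of $A$. Matching the strongly rational prediction takes about $\min\{\gamma^{-2},A^2\}$. In polynomial time, both tasks take about $\min\{A\gamma^{-2},A^2\}$. The last lower bound assumes local pseudorandom generators, and the other bounds are unconditional. A regularized form of MaxEnt ICE attains the polynomial-time exponent for all three deviation sets.

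## 1 Introduction

Purposeful behavior should be easier to predict than arbitrary behavior. Two players with $A$ actions each can produce $A^2$ outcomes, but their motives may be described by a handful of numbers. An observer who knows that the players are rational might hope to need only enough data to learn those numbers.

Waugh, Ziebart and Bagnell (2013) build a method on this hope. Their players have an unknown utility that is linear in $K$ known features. They call a prediction *strongly rational* if it has no more regret than the true behavior under any such utility. These predictions form the ICE polytope, and its maximum entropy point has the best worst-case log loss over the polytope.

That guarantee presumes access to the true behavior. The accompanying sample bounds show that regrets can be estimated from few observations, but they do not determine how many are needed to predict well. There is reason to expect a cost, because the dual program fits a separate utility vector to every deviation. A model with $K$ unknowns has become one with about $A^2K$.

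We show that the cost is real. A learner with unlimited time can match a forecaster who knows the utility using about $K$ observations, however large the game is. Matching the strongly rational prediction can take nearly $A^2$, even with $O(\log A)$ features.

We then show that, under a standard cryptographic assumption, no efficient learner avoids this cost. A polynomial-time learner that aims only at the true utility needs essentially as many observations as one that aims at all utilities. This holds even when the players are in an exact correlated equilibrium. At the level of worst-case exponents, strong rationality is therefore free for efficient learners.

The optimal rate is not always the one suggested by regret estimation. For internal deviations with tolerance $\gamma\le 1/A$, the estimation bound calls for about $\gamma^{-2}\ge A^2$ observations. We show that the right number for prediction is $\min\{\sqrt A/\gamma,A^2\}$.

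After discussing earlier work and fixing notation, we present the estimators and then the games on which they cannot be improved.

## 2 Related Work

Three lines of research bear on our question.

Work on inverse game theory mostly aims to recover utilities. Kuleshov and Schrijvers (2015) study the complexity of finding utilities consistent with a given correlated equilibrium. Liao et al. (2026) give finite-sample guarantees for recovering linear rewards from quantal response play in zero-sum games. Other work asks that the learned behavior have low regret (Babichenko et al., 2017; Tang et al., 2024). Low regret does not imply good prediction: an empirical distribution can be nearly an equilibrium and have infinite log loss.

Work on maximum entropy estimation aims at log loss. Ortiz et al. (2007) introduce maximum entropy correlated equilibria for known utilities. Dudík et al. (2007) bound the loss of regularized maximum entropy by the error in estimating feature expectations. With the sample bounds of Waugh et al., this gives the best previous guarantee we know for our problem: about $\gamma^{-2}\log(|\Phi|K)$ observations for a deviation set $\Phi$. Our upper bounds also use three familiar tools. These are progressive mixtures (Yang and Barron, 1999), the entropy argument from totally corrective boosting (Warmuth et al., 2006), and Maurey's sampling argument (Pisier, 1981).

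Computational learning theory has shown that pseudorandomness obstructs distribution learning (Kearns et al., 1994). It has also shown that efficient learners may need more data than inefficient ones (Decatur et al., 1999; Daniely et al., 2013). We take our assumption from Daniely and Vardi (2021), along with the idea of expressing a local predicate by listing its assignments.

Our contribution is a matching set of upper and lower bounds for the inverse equilibrium problem. To our knowledge, the lower bounds, the bounds for unlimited time and the $\sqrt A/\gamma$ rate are new. The polynomial-time upper bounds for external and swap deviations are what the earlier guarantee and a parameter count suggest. There the new result is that they are optimal.

## 3 Preliminaries

### Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The **log loss** of a prediction $p$ on a distribution $q$ is $L(q,p)=-\sum_a q(a)\log p(a)$. The entropy is $H(q)=L(q,q)$, and $\mathrm{KL}(q\|p)=L(q,p)-H(q)$. For a nonempty compact convex set $C$ of distributions on a finite set, $p_C$ denotes its maximum entropy point. We use the following classical fact (Topsøe, 1979; Grünwald and Dawid, 2004).

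**Lemma 1.** *Every $q\in C$ satisfies $L(q,p_C)\le H(p_C)$. Equivalently, $\mathrm{KL}(q\|p_C)\le H(p_C)-H(q)$.*

No prediction has loss below $H(p_C)$ on $p_C$ itself. Hence $H(p_C)$ is the best loss that can be promised to someone who knows only that the truth lies in $C$.

### Game Theory

A **game** has $N$ players, each with at most $A$ actions, and a set $\mathcal A$ of joint actions, or outcomes. Player $i$ has known **features** $u_i(a)\in[-\frac12,\frac12]^K$. A **utility** is a vector $w$ with $\|w\|_1\le1$, and it pays player $i$ the amount $\langle u_i(a),w\rangle$.

A **deviation** $f$ for player $i$ maps that player's actions to its actions. We consider three deviation sets $\Phi$, each taken over all players.

- The **external** set contains the constant maps.
- The **internal** set contains the switches, which replace one action $x$ by an action $y$, possibly $x$ itself.
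- The **swap** set contains all maps.

The regret features of $f$ are $r_f(a)=u_i(f(a_i),a_{-i})-u_i(a)\in[-1,1]^K$. For a joint strategy $p$, that is, a distribution on $\mathcal A$, put
$$r_f(p)=\mathbb E_{a\sim p}\,r_f(a),\qquad \mathrm{Regret}(p|w)=\max_{f\in\Phi}\langle r_f(p),w\rangle .$$
Regret is convex in $p$, and 1-Lipschitz for the $\ell_1$ norm in each argument. A **correlated equilibrium** is a joint strategy with zero swap regret.

### Local Pseudorandom Generators

One of our theorems assumes the security of the generator of Goldreich (2000), in the form used by Daniely and Vardi (2021).

**Assumption 1.** *For every constant $c>1$ there are a constant $d$ and a predicate $P:\{\pm1\}^d\to\{\pm1\}$ with the following property. Draw $k^c$ independent uniform $d$-tuples $I_1,I_2,\dots$ of distinct elements of $[k]$, and a uniform seed $s\in\{\pm1\}^k$. No probabilistic polynomial-time algorithm, given the tuples, distinguishes $(P(s_{I_1}),P(s_{I_2}),\dots)$ from a uniform string with advantage greater than $1/3$.*

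## 4 Behavior Estimation from Finitely Many Observations

### 4.1 Two Guarantees

Let $\sigma$ be the true behavior, which may be any joint strategy. For a **tolerance** $\gamma\in(0,\frac12]$, define
$$C_\gamma(\sigma,w)=\{p:\mathrm{Regret}(p|w)\le \mathrm{Regret}(\sigma|w)+\gamma\},\qquad \mathrm{ICE}_\gamma(\sigma)=\bigcap_{\|w\|_1\le1}C_\gamma(\sigma,w).$$
The first set describes the knowledge of a forecaster who is told the utility, and the players' regret to within $\gamma$. The second becomes the standard ICE polytope at $\gamma=0$.

A **learner** receives the game, $\gamma$ and $T$ independent draws from $\sigma$. It outputs a joint strategy $\hat\sigma$. Its running time is measured against the size of this input, with the game given as a full table.

**Definition 1.** *A learner meets the **informed guarantee** with error $\varepsilon$ if, for every game, every $\sigma$ and every utility $w^*$,*
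$$\mathbb E\,L(\sigma,\hat\sigma)\le\max\{H(p):p\in C_\gamma(\sigma,w^*)\}+\varepsilon .$$
*It meets the **ICE guarantee** if the same holds with $\mathrm{ICE}_\gamma(\sigma)$ in place of $C_\gamma(\sigma,w^*)$.*

The learner is never told $w^*$. The ICE guarantee is the finite-sample form of Lemma 2 of Waugh et al., and it implies the informed guarantee. Table 1 summarizes what each costs.

| Deviations | Informed, unlimited time | ICE, unlimited time ($T^{\rm stat}$) | Either guarantee, polynomial time ($T^{\rm poly}$) |
|---|---|---|---|
| External | $1$ | $\min\{\gamma^{-2},A\}$ | $\min\{\gamma^{-2},A\}$ |
| Internal, $\gamma<1/A$ | $1$ | $\min\{\sqrt A/\gamma,A^2\}$ | $\min\{\sqrt A/\gamma,A^2\}$ |
| Swap | $1$ | $\min\{\gamma^{-2},A^2\}$ | $\min\{A\gamma^{-2},A^2\}$ |

*Table 1: Observations needed for fixed $N\ge2$ and $\varepsilon$, when $1/\gamma$ is a power of $A$. Upper bounds hold up to a factor $K$ and logarithms. For every $\delta>0$, lower bounds hold up to a factor $A^\delta$ with $K\le A^\delta$. Those in the last column use Assumption 1.*

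The restriction in the internal row is natural. Internal regret $\gamma$ bounds swap regret only by $A\gamma$, which says nothing when $\gamma\ge1/A$.

### 4.2 Estimation in Unlimited Time

Given enough time, a learner can compare the maximum entropy predictions of all utilities in a net.

**Theorem 1.** *For each deviation set, the informed guarantee can be met with*
$$T=O\!\left(\frac{K\log(1/\gamma)}{\varepsilon}\right),$$
*and the ICE guarantee can be met with*
$$T=O\!\left(\frac{K\log(1/\gamma)\log|\mathcal A|}{\gamma^2\varepsilon}\right).$$

The proof, like those that follow, is in the Appendix. The second bound rests on the fact that $O(\gamma^{-2}\log|\mathcal A|)$ well-chosen utilities can stand in for all of them. The number of deviations plays no part in either bound.

### 4.3 Estimation in Polynomial Time

Our efficient estimator combines two options that Waugh et al. describe: matching regret features, and $\ell_1$ regularization of the dual. We add a little smoothing. For a joint strategy $q$, let
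$$Q(q)=\{p:\|r_f(p)-r_f(q)\|_\infty\le\gamma\ \text{ for all }f\in\Phi\}.$$

**Definition 2.** *Let $\tilde\sigma$ be the empirical distribution and $\zeta=\varepsilon/7$. **Smoothed MaxEnt ICE** predicts*
$$\hat\sigma(a)=e^{-\zeta}\,p_{Q(\tilde\sigma)}(a)+(1-e^{-\zeta})/|\mathcal A| .$$

Below, $\tilde O$ hides powers of $\log(AK/\gamma)$ and factors depending on $N$ and $\varepsilon$.

**Theorem 2.** *Smoothed MaxEnt ICE runs in polynomial time for all three deviation sets. It meets the ICE guarantee with*

- *$T=\tilde O(\min\{\gamma^{-2},AK\})$ for external deviations;*
- *$T=\tilde O(\min\{\sqrt{AK}/\gamma,A^2K\})$ for internal deviations, when $\gamma\le1/A$;*
- *$T=\tilde O(\min\{A\gamma^{-2},A^2K\})$ for swap deviations.*

The internal rate has a short explanation. The dual weights have total size about $1/\gamma$, shared among the recommended actions. An action that receives weight $\omega$ can be described with about $\min\{\omega^2,AK\}\le\omega\sqrt{AK}$ bits. The whole prediction therefore takes about $\sqrt{AK}/\gamma$ bits.

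## 5 Sample Complexity Lower Bounds

Fix $N\ge2$, any $\varepsilon,\delta>0$, and a rational $g>0$. For internal deviations, require $g>1$. Let $\gamma=A^{-g}$.

**Theorem 3.** *No learner meets the ICE guarantee, for all large $A$ and all games with $K\le A^\delta$, from $A^{-\delta}T^{\rm stat}$ observations. For external and internal deviations this holds already with $K=O(\log A)$.*

Lowering the tolerance only strengthens a guarantee. Taking $g=3/2$, we see that matching the exact internal ICE polytope requires $A^{2-\delta}$ observations, even with logarithmically many features.

**Theorem 4.** *Under Assumption 1, no polynomial-time learner meets the informed guarantee, for all large $A$ and all games with $K\le A^\delta$, from $A^{-\delta}T^{\rm poly}$ observations. This remains true if $\sigma$ is promised to be an exact correlated equilibrium under $w^*$.*

Theorems 1–4 together give Table 1. Both lower bounds come from one two-player construction; any further players receive a single action. We first describe behavior that is hard to predict, and then a game in which rationality nearly determines that behavior.

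### 5.1 Behavior That Is Hard to Predict

Let $A=k^n$ with $k\to\infty$. Choose the constant $n$ so that $n$ and $gn$ are even integers and $n\min\{1,g,\delta\}\ge6$. In the internal case, also require $n(g-1)\ge2$. We will hide an $R\times m$ sign matrix, with the following dimensions. The factor $\kappa$ records how the tolerance accumulates over the $R$ rows.

| Case | $R$ | $m$ | $\kappa$ |
|---|---|---|---|
| External | $1$ | $k^{-4}\min\{\gamma^{-2},A\}$ | $1$ |
| Internal | $k^{-1}\min\{1/(\gamma\sqrt A),A\}$ | $k^{-4}A$ | $R$ |
| Swap, Theorem 3 | $k^{-1}\min\{1/\gamma,A\}$ | $k^{-4}\min\{1/\gamma,A\}$ | $\sqrt R$ |
| Swap, Theorem 4 | $k^{-1}A$ | $k^{-4}\min\{\gamma^{-2},A\}$ | $1$ |

In each case $R$ and $\sqrt m$ are integer powers of $k$. If $T$ is the number of observations in the relevant theorem, then
$$R\le A/k,\qquad k^2\le m\le A/k^4,\qquad \kappa\gamma\sqrt m\le k^{-2},\qquad T\le Rm/k. \tag{1}$$

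Let $\mu_B$ be the expected maximum of $B$ independent standard Gaussians, and let $\beta$ be the largest integer strictly below it. Since $\mu_B\sim\sqrt{2\log B}$, we can fix a constant $B\ge10^4$ such that
$$\beta^2/2\ge\tfrac9{10}\log B+\varepsilon+4. \tag{2}$$
Put $\eta=\beta/\sqrt m$, $M=\lfloor A/(2B)\rfloor$ and $\tau=1/\lceil\log^2A\rceil$. From now on $k$ is sufficiently large.

The row player's actions include $R$ **sources**. The column player's actions include one **tag** for each source, and $MB$ **signals** arranged in $M$ groups of $B$. Each signal $y$ carries a public vector $\xi_y\in\{\pm1\}^m$, drawn independently and uniformly.

Let $z\in\{\pm1\}^{R\times m}$ have rows $z_x$. In each group, the **winner** for source $x$ is the signal that maximizes $\langle z_x,\xi_y\rangle$, with ties going to the first. Let $\nu_z$ be uniform on the $RM$ pairs $(x,y)$ in which $y$ is a winner for $x$.

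The true behavior $\sigma_z$ draws from $\nu_z$ with probability $1-\tau$. Otherwise it plays a uniform source together with that source's tag.

Write $\bar\xi_x$ for the average of $\xi_y$ over the winners for $x$. Call $\xi$ **typical** for $z$ if
$$z_{xj}\bar\xi_{xj}\ge\eta\ \text{ for all }x,j,\qquad\text{and}\qquad \sum_{x,y}e^{\eta\langle z_x,\xi_y\rangle}\le10RMB\,e^{\beta^2/2}. \tag{3}$$

**Lemma 2.** *For every fixed $z$, the vectors $\xi$ are typical with probability at least $0.9-o(1)$.*

Say that a prediction **succeeds** if $\mathrm{KL}(\nu_z\|\hat\sigma)\le\frac12\log B$.

**Lemma 3.** *Let $z$ be uniform and independent of $\xi$. Any procedure that sees $\xi$ and $T$ draws from $\sigma_z$ succeeds with probability at most $0.1+o(1)$.*

### 5.2 A Game That Enforces the Behavior

The row player has fewer than $A$ actions, yet its incentives must encode up to nearly $A^2$ signs. The tags make this possible, because they let one action check different signs depending on which source was recommended.

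Give the column player one more action, the **exit**. Give the row player $O(m)$ more actions, the **tests**. By (1), both players have at most $A$ actions.

Each test $t$ has an index $j(t)\in[m]$ and a sign $v(t)$. Payoffs depend on a **seed** $s\in\{\pm1\}^\ell$, with $\ell=O(k)$. To each source $x$ and test $t$ we attach a list of at most $D$ conditions of the form $s_i=1$ or $s_i=-1$, where $1\le D=O(\log A)$. Let $e_s(x,t)$ be the number of conditions that $s$ violates. The test is **active** for $x$ if $e_s(x,t)=0$. The tests and their lists will be chosen separately for each theorem.

For a parameter $\lambda\in(0,1]$, the row player's payoffs are as follows.

| | Signal $y$ | Tag of $x'$ | Exit |
|---|---|---|---|
| Source $x$ | $0$ | $-D\cdot\mathbf 1[x'\ne x]$ | $0$ |
| Test $t$ | $\frac\tau2\big(\lambda-v(t)\,\xi_{y,j(t)}\big)$ | $-e_s(x',t)$ | $0$ |

The column player receives $1$ for playing the exit against a test, and $0$ otherwise.

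All payoffs are affine in $s$, with coefficients of size at most $D$. Dividing these coefficients by $2D$ gives $\ell+1$ admissible features. The utility $w_s=(1,s)/(\ell+1)$ reproduces the payoffs up to scale. In the units of the payoff table, the tolerance becomes
$$\gamma'=2D(\ell+1)\gamma=O(k\gamma\log A).$$
The features depend on neither $s$ nor $z$.

For a joint strategy $p$, define
$$\phi_{xj}(p)=\sum_{\text{signals }y}p(x,y)\,(\eta-z_{xj}\xi_{yj}).$$
Call $p$ **confined** if
$$p(\text{tests}\times\text{signals})\le k^{-1/2}\qquad\text{and}\qquad\sum_x\phi_{xj}(p)\le k^{-1/2}\eta\ \text{ for every }j.$$
Call a seed **consistent** with $z$ if $v(t)=z_{x,j(t)}$ whenever $t$ is active for $x$.

**Lemma 4.** *Let $\lambda=\eta$, let $\xi$ be typical for $z$, and let $\Sigma$ be a set of seeds consistent with $z$.*

1. *For each $s\in\Sigma$, the behavior $\sigma_z$ is a correlated equilibrium under $w_s$.*
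2. *Suppose that, for each $(x,j)$, some seed in $\Sigma$ makes a test of index $j$ active for $x$. For swap deviations, suppose also that $|\Sigma|=1$. Then every $p\in\bigcap_{s\in\Sigma}C_\gamma(\sigma_z,w_s)$ is confined.*

Confined strategies have low entropy, so a learner that competes with them must partly locate the winners.

**Lemma 5.** *Let $\xi$ be typical for $z$. If $\mathbb E\,L(\sigma_z,\hat\sigma)\le H(p)+\varepsilon$ for some confined $p$, then $\hat\sigma$ succeeds with probability at least $0.8$.*

For Theorem 3, we use many seeds, each enforcing a small part of a truly random $z$. For Theorem 4, a single seed enforces all of a pseudorandom $z$. In both cases Lemmas 2 and 5 give a success probability of at least $0.72-o(1)$, which we compare with Lemma 3.

## 6 Conclusion

A few unknown utility weights can be compensated for by a few observations, but under Assumption 1 this cannot be done in polynomial time. Efficient learners must pay for the many parameters of the ICE dual whether or not they use that dual. Smoothed MaxEnt ICE pays no more than this in the exponent.

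Our bounds are worst-case, and they concern fixed $N$ and $\varepsilon$ with few features. They do not settle the dependence on $K$ when it is comparable to $A$, or the rate as $\varepsilon\to0$. It would also be useful to know which structured games allow the first bound of Theorem 1 to be reached efficiently.

## Appendix

### Proof of Theorem 1

We first recall how to compete with a finite list $\mathcal P$ of predictions. Put a uniform prior on $\mathcal P$, and let $\bar p_t$ be the posterior predictive distribution after $t-1$ observations. For every $p\in\mathcal P$,
$$\prod_{t\le T}\bar p_t(a^t)\ge|\mathcal P|^{-1}\prod_{t\le T}p(a^t).$$
Take logarithms and expectations. By convexity of the loss, $\hat\sigma=\frac1T\sum_t\bar p_t$ satisfies
$$\mathbb E\,L(\sigma,\hat\sigma)\le\min_{p\in\mathcal P}L(\sigma,p)+\frac{\log|\mathcal P|}{T}. \tag{4}$$

Choose a $\gamma/8$-net of the $\ell_1$ unit ball with at most $(1+16/\gamma)^K$ points. A *cut* is a set $\{p:\mathrm{Regret}(p|w')\le t\}$, where $w'$ is in the net and $t\in[-1,2]$ is a multiple of $\gamma/8$. The number $J$ of cuts satisfies $\log J=O(K\log(1/\gamma))$.

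Given $w$, take the nearest $w'$ in the net and round $\mathrm{Regret}(\sigma|w')$ up to get $t$. By the Lipschitz property, the resulting cut $X_w$ satisfies
$$\sigma\in X_w\subseteq C_{\gamma/2}(\sigma,w).$$

For the informed guarantee, let $\mathcal P$ consist of the maximum entropy points of the nonempty cuts. By Lemma 1, the point belonging to $X_{w^*}$ has loss at most its own entropy, and it lies in $C_\gamma(\sigma,w^*)$. Now apply (4).

For the ICE guarantee, let $Y_0$ be the whole simplex and write $p_i=p_{Y_i}$. If $p_i\notin C_\gamma(\sigma,w)$ for some $w$, set $Y_{i+1}=Y_i\cap X_w$. The regret under $w$ drops by more than $\gamma/2$, so $\|p_{i+1}-p_i\|_1>\gamma/2$. Lemma 1 and Pinsker's inequality give
$$H(p_i)-H(p_{i+1})\ge \mathrm{KL}(p_{i+1}\|p_i)\ge\gamma^2/8 .$$
The process therefore stops within $i^*=8\gamma^{-2}\log|\mathcal A|$ steps. At that point $p_i\in\mathrm{ICE}_\gamma(\sigma)$. Since $\sigma\in Y_i$, we also have $L(\sigma,p_i)\le H(p_i)$.

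Let $\mathcal P$ consist of the maximum entropy points of all nonempty intersections of at most $i^*$ cuts. This list does not depend on $\sigma$, contains $p_i$, and has at most $(J+1)^{i^*}$ members. Apply (4). ∎

### Proof of Theorem 2

Write $\hat p=p_{Q(\tilde\sigma)}$, and let $H^*$ be the maximum entropy over $\mathrm{ICE}_\gamma(\sigma)$.

*Training loss.* The set $\{(q,p):p\in Q(q)\}$ is convex, so $q\mapsto H(p_{Q(q)})$ is concave. Also $\tilde\sigma\in Q(\tilde\sigma)$ and $Q(\sigma)\subseteq\mathrm{ICE}_\gamma(\sigma)$. Lemma 1 and Jensen's inequality give
$$\mathbb E\,L(\tilde\sigma,\hat p)\le\mathbb E\,H(\hat p)\le H(p_{Q(\sigma)})\le H^*. \tag{5}$$

*Dual weights.* Maximum entropy with box constraints is dual to $\ell_1$-regularized maximum likelihood (Dudík et al., 2007). As $\gamma>0$, the dual optimum is attained. Thus there are vectors $\theta_f$ with
$$\hat p\propto e^{\psi},\qquad\psi(a)=\sum_f\langle\theta_f,r_f(a)\rangle,\qquad L(\tilde\sigma,\hat p)+\gamma\sum_f\|\theta_f\|_1=H(\hat p).$$
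In particular, $\sum_f\|\theta_f\|_1\le W:=\gamma^{-1}\log|\mathcal A|$.

An *atom* of $f$ is a coordinate of the function $r_f$, or its negative. We arrange atoms in blocks of size at most $2AK$. For external deviations, block $i$ holds the atoms of player $i$'s constant maps. For internal and swap deviations, block $(i,x)$ holds the atoms of player $i$'s switches away from $x$. At any outcome, at most $N$ blocks contain a nonzero atom.

The regret features of a swap deviation $f$ are the sum of those of the switches $x\to f(x)$. So in all three cases $\psi=\sum_b\psi_b$, where $\psi_b$ is a nonnegative combination of the atoms of block $b$ with total weight $W_b\le W$. For internal deviations we have the stronger bound $\sum_bW_b\le W$.

*A finite approximating list.* Put
$$\omega_b=\lfloor W_b\rfloor+1,\qquad n_b=\omega_b^2\left\lceil2N^2\zeta^{-2}\log(4|\mathcal A|)\right\rceil .$$
The function $\psi_b/\omega_b$ is a convex combination of atoms and the zero function. Draw $n_b$ independent terms from this combination, and let $\psi_b'$ be $\omega_b$ times their average. Hoeffding's inequality and a union bound over $\mathcal A$ give $\|\psi_b'-\psi_b\|_\infty\le\zeta/N$ with probability at least $1/2$. Fix such a draw for each block.

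Then $\psi'=\sum_b\psi'_b$ is within $\zeta$ of $\psi$ everywhere. Let $\sigma'$ be the distribution proportional to $e^{\psi'}$, smoothed as in Definition 2. It satisfies $|\log\sigma'-\log\hat\sigma|\le2\zeta$ everywhere.

Let $\mathcal P$ contain the distributions $\sigma'$ formed from all admissible integers $\omega_b$ and all multisets of terms. This list does not depend on the observations. Each $\omega_b$ takes at most $W+1$ values. Given $\omega_b$, the number of multisets in block $b$ is at most
$$\binom{n_b+2AK}{n_b}\le(n_b+2AK)^{\min\{n_b,\,2AK\}}.$$
Hence $\log|\mathcal P|=\tilde O(Z)$, where $Z$ is the largest admissible value of $\sum_b\min\{\omega_b^2,AK\}$.

For external deviations, $Z\le N\min\{(W+1)^2,AK\}$. For swap deviations, $Z\le NA\min\{(W+1)^2,AK\}$. For internal deviations, $\min\{\omega_b^2,AK\}\le\omega_b\sqrt{AK}$ gives
$$Z\le\min\{(W+NA)\sqrt{AK},\ NA^2K\},$$
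and $A\le1/\gamma$ by hypothesis. These are the three rates in the theorem.

*Generalization.* Each member of $\mathcal P$ has pointwise loss in $[0,\Lambda]$, where $\Lambda=\log(|\mathcal A|/(1-e^{-\zeta}))$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{q\in\mathcal P}\big[L(\sigma,q)-L(\tilde\sigma,q)\big]\le\Lambda\sqrt{\frac{\log|\mathcal P|}{2T}},$$
which is at most $\zeta$ for some $T=\tilde O(Z)$. Passing from $\hat\sigma$ to $\sigma'$ and back costs $4\zeta$, and smoothing costs $\zeta$. By (5),
$$\mathbb E\,L(\sigma,\hat\sigma)\le\mathbb E\,L(\tilde\sigma,\hat\sigma)+5\zeta\le\mathbb E\,L(\tilde\sigma,\hat p)+6\zeta\le H^*+6\zeta .$$

*Running time.* For external and internal deviations, $Q(\tilde\sigma)$ has polynomially many constraints. For swap deviations it is described by
$$\sum_x\max_y\ \pm\big(r_{i,x\to y}(p)-r_{i,x\to y}(\tilde\sigma)\big)_h\le\gamma$$
for each player $i$, coordinate $h$ and choice of sign. Auxiliary variables turn this into a linear system of polynomial size. Entropy is strongly concave, so convex programming finds $\hat p$ to any inverse-polynomial accuracy in polynomial time. Every probability in $\hat\sigma$ is at least $e^{-\Lambda}$, so such accuracy changes the loss by at most the remaining $\zeta$. ∎

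### Proof of Lemma 2

Fix a source $x$ and a group. The variables $z_{xj}\xi_{yj}$ are independent uniform signs, and permuting the index $j$ does not change the winner $y^*$. So $\mathbb E[z_{xj}\xi_{y^*j}]$ is the same for all $j$, and equals
$$\frac1m\,\mathbb E\max_y\langle z_x,\xi_y\rangle=\frac{\mu_B+o(1)}{\sqrt m}.$$
The last step uses the central limit theorem and the bounded second moments of the normalized scores.

The groups are independent and $\mu_B>\beta$. By Hoeffding's inequality, $z_{xj}\bar\xi_{xj}<\eta$ has probability $e^{-\Omega(M/m)}\le e^{-\Omega(k^4)}$. A union bound over the at most $A^2$ pairs $(x,j)$ shows that the first condition in (3) fails with probability $o(1)$.

Finally, $\mathbb E\,e^{\eta\langle z_x,\xi_y\rangle}=(\cosh\eta)^m\le e^{\beta^2/2}$. By Markov's inequality, the second condition fails with probability at most $0.1$. ∎

### Proof of Lemma 3

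Let $V_z$ be the support of $\nu_z$. Call $\xi$, the observations and the procedure's coins its *view*, and put $\pi(a)=\Pr[a\in V_z\mid\text{view}]$. By Jensen's inequality,
$$e^{-\mathrm{KL}(\nu_z\|\hat\sigma)/2}\le\sum_{a\in V_z}\sqrt{\frac{\hat\sigma(a)}{RM}} .$$
Conditioning on the view and applying Cauchy–Schwarz gives
$$\mathbb E\,e^{-\mathrm{KL}(\nu_z\|\hat\sigma)/2}\le\left(\frac{\mathbb E\sum_a\pi(a)^2}{RM}\right)^{1/2}=\left(\frac{\mathbb E\,|V_z\cap V_{z'}|}{RM}\right)^{1/2}, \tag{6}$$
where $z'$ is a fresh draw from the posterior of $z$. By symmetry, the last ratio is the probability that $z_x$ and $z'_x$ have the same winner, for one fixed source $x$ and group $c$. We show that it tends to $1/B$.

Condition on which source and which group or tag each observation uses. These choices are independent of $(z,\xi)$. Let $T_x$ be the number of observations with source $x$. Condition also on the vectors $\xi_y$ in the groups observed with $x$.

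The winners in those groups partition $\{\pm1\}^m$ into at most $B^{T_x}$ cells. The posterior factors over sources, so $z'_x$ is uniform on the cell containing $z_x$. For any $\rho>0$, at most $2^{m+1}e^{-\rho^2m/2}$ sign vectors have inner product exceeding $\rho m$ in absolute value with a given one. Summing over cells $X$,
$$\Pr\big[\,|\langle z_x,z'_x\rangle|>\rho m\,\big]\le\sum_X\frac{|X|}{2^m}\cdot\frac{2^{m+1}e^{-\rho^2m/2}}{|X|}\le2B^{T_x}e^{-\rho^2m/2}.$$
Since $\mathbb E\,T_x=T/R=o(m)$, it follows that $\langle z_x,z'_x\rangle/m\to0$ in probability.

Group $c$ is observed with $x$ with probability at most $T/(RM)=o(1)$. When it is not, its vectors are independent of $(z_x,z'_x)$. Along any sequence of pairs with inner product $o(m)$, the $2B$ scores $\langle z_x,\xi_y\rangle/\sqrt m$ and $\langle z'_x,\xi_y\rangle/\sqrt m$ converge jointly to independent standard Gaussians. The two winners therefore agree with probability $1/B+o(1)$.

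Success means $e^{-\mathrm{KL}/2}\ge B^{-1/4}$. By (6) and Markov's inequality, its probability is at most $B^{-1/4}+o(1)\le0.1+o(1)$. ∎

### Proof of Lemma 4

Under $\sigma_z$ the row player uses only sources, so the column player has no regret. Given the recommendation $x$, the row player earns $0$ by obeying and $-\tau D$ from another source. A test $t$ earns
$$\frac{(1-\tau)\tau}{2}\big(\lambda-v(t)\,\bar\xi_{x,j(t)}\big)-\tau\,e_s(x,t). \tag{7}$$
For an inactive test this is negative, for any $\lambda\le1$. For an active test it is at most $0$, by consistency, (3) and $\lambda=\eta$. This proves part 1.

For part 2, part 1 shows that $p$ has regret at most $\gamma'$, in the units of the payoff table, under every seed in $\Sigma$.

Let $E$ be the set of outcomes in which a test meets a column other than the exit. By always playing the exit, the column player gains $p(E)$. So $p(E)\le\gamma'$ for external and swap deviations. For internal deviations, summing over the switches to the exit gives $p(E)\le A\gamma'$. Now $\gamma\le k^{-6}$ in every case, and $A\gamma\le k^{-2}$ in the internal case. Hence $p(E)=O(k^{-1}\log A)\le k^{-1/2}$.

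Next, let $t$ have index $j$ and be active for $x$. The switch $x\to t$ gains $0$ against the tag of $x$ and against the exit. Against another tag $x'$ it gains $D-e_s(x',t)\ge0$. Its regret under $p$ is therefore at least $\frac\tau2\phi_{xj}(p)$. We use this in three ways.

- *Internal.* Each such switch has regret at most $\gamma'$, so $\sum_x\phi_{xj}(p)\le2R\gamma'/\tau$.
- *Swap.* Under the single seed, one deviation makes these switches at all sources together. So $\sum_x\phi_{xj}(p)\le2\gamma'/\tau$.
- *External.* Here $R=1$. The gain of the constant map to $t$ differs from that of the switch only on $E$, and there by at most $D$. So $\phi_{1j}(p)\le2(D+1)\gamma'/\tau$.

Each bound is $O(\kappa D\gamma'/\tau)$. By (1),
$$\frac{\kappa D\gamma'}{\tau}=O\!\left(\frac{\log^4A}{k\sqrt m}\right)=o(k^{-1/2}\eta). \tag{8}$$
Thus $p$ is confined. ∎

### Proof of Lemma 5

Define a function $F$ on outcomes. On a source $x$ and a signal $y$, let $F=\beta^2-\eta\langle z_x,\xi_y\rangle$. On a test and a signal, let $F=2\log A$. Elsewhere, let $F=0$. Since $m\eta^2=\beta^2$ and $p$ is confined,
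$$\mathbb E_pF=\eta\sum_{x,j}\phi_{xj}(p)+2\log A\cdot p(\text{tests}\times\text{signals})\le(\beta^2+2\log A)\,k^{-1/2}=o(1).$$

There are $o(A)$ rows, and only $R+1$ columns are not signals. By (3),
$$\sum_ae^{-F(a)}\le10RMB\,e^{-\beta^2/2}+1+o(RA)=(10+o(1))\,RMB\,e^{-\beta^2/2}.$$
Gibbs' inequality, $H(p)\le\mathbb E_pF+\log\sum_ae^{-F(a)}$, now gives
$$H(p)\le\log(RMB)-\beta^2/2+3 .$$

On the other hand,
$$L(\sigma_z,\hat\sigma)\ge(1-\tau)L(\nu_z,\hat\sigma)=(1-\tau)\big(\log(RM)+\mathrm{KL}(\nu_z\|\hat\sigma)\big).$$
Because $\tau\log A\to0$, the hypothesis and (2) yield
$$\mathbb E\,\mathrm{KL}(\nu_z\|\hat\sigma)\le\log B-\beta^2/2+3+\varepsilon+o(1)\le\tfrac1{10}\log B .$$
By Markov's inequality, the prediction fails with probability at most $0.2$. ∎

### Proof of Theorem 3

Let $k$ be a power of two. It suffices to choose the game, independently of $z$, so that every $p\in\mathrm{ICE}_\gamma(\sigma_z)$ is confined whenever $\xi$ is typical for $z$. A learner meeting the ICE guarantee then succeeds on a uniform $z$ with probability at least $0.72-o(1)$, by Lemmas 2 and 5. This contradicts Lemma 3.

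*External and internal deviations.* Take $\lambda=\eta$. The tests are the pairs $(j,v)\in[m]\times\{\pm1\}$, with index $j$ and sign $v$. Give each triple $(x,j,v)$ a distinct name in $\{\pm1\}^\ell$, where $\ell=O(\log A)$. Let $e_s(x,(j,v))$ be the Hamming distance from $s$ to that name.

The name of $(x,j,z_{xj})$ makes the test $(j,z_{xj})$ active for $x$, and activates nothing else. It is therefore consistent with $z$. Apply Lemma 4 with $\Sigma$ the set of these $Rm$ names. The game has $O(\log A)$ features.

*Swap deviations.* Take $\lambda=1$, and write $R=k^d$. Identify the sources with tuples $x\in[k]^d$. A seed has parts $s^0,s^1,\dots,s^d$. The part $s^0$ has $O(\log A)$ bits, enough to name an index in $[m]$, and each other part lies in $\{\pm1\}^k$.

The tests are the pairs $(j,b)\in[m]\times\{\pm1\}^d$, with index $j$ and sign $\prod_hb_h$. The conditions for $x$ and $(j,b)$ say that $s^0$ is the name of $j$, and that $s^h_{x_h}=b_h$ for each $h\in[d]$.

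We add two features, on which $w_s$ puts weight zero. The first pays the column player $\frac12$ for the exit against a test. The second pays the row player $\frac12$ for a test against any column that is not a signal. Both vanish otherwise.

Let $p\in\mathrm{ICE}_\gamma(\sigma_z)$. Take as the utility, in turn, the first feature, the second feature, and the negative of the second. The regrets of $\sigma_z$ are $0$, $\tau/2$ and $0$. Deviating respectively to the exit, to a test and to a source gives
$$p(\text{tests}\times\text{signals})\le2\gamma,\quad p(\text{sources}\times\text{non-signals})\le\tau+2\gamma,\quad p(\text{tests}\times\text{non-signals})\le2\gamma .$$
The first inequality gives the first condition of confinement. Writing $S=\text{sources}\times\text{signals}$, the three together give
$$p(S)\ge1-\tau-6\gamma=\sigma_z(S)-6\gamma. \tag{9}$$

Now let $s^0$ name $j$. Each source $x$ has exactly one active test, with sign $v_x=\prod_hs^h_{x_h}$. By (7) with $\lambda=1$, this test is a best response to the recommendation $x$ under $\sigma_z$. So the deviation that sends every source to its active test, and fixes the tests, attains $\mathrm{Regret}(\sigma_z|w_s)$.

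Under $p$, this deviation gains a nonnegative amount against tags and the exit. Under $\sigma_z$ it gains nothing there. Since $p\in C_\gamma(\sigma_z,w_s)$,
$$\sum_{(x,y)\in S}\big(p(x,y)-\sigma_z(x,y)\big)(1-v_x\xi_{yj})\le2\gamma'/\tau .$$
Put $\Delta_x=\sum_{\text{signals }y}(\sigma_z(x,y)-p(x,y))\,\xi_{yj}$. With (9), we obtain
$$\sum_xv_x\Delta_x\le8\gamma'/\tau .$$

Let $G$ be the $d$-th tensor power of a Hadamard matrix of order $k$. Every row of $G$, and its negative, occurs as the vector $v$ for some seed naming $j$. So $\|G\Delta\|_\infty\le8\gamma'/\tau$. Since $G^\top G=RI$,
$$\|\Delta\|_1\le\sqrt R\,\|\Delta\|_2=\|G\Delta\|_2\le8\sqrt R\,\gamma'/\tau .$$
Finally, by (3),
$$\sum_x\phi_{xj}(p)=\eta\,p(S)-\frac{1-\tau}R\sum_xz_{xj}\bar\xi_{xj}+\sum_xz_{xj}\Delta_x\le\eta\big(p(S)-\sigma_z(S)\big)+\|\Delta\|_1 .$$
Averaging the inequality for $v$ with that for $-v$ gives $p(S)-\sigma_z(S)\le2\gamma'/\tau$. The right side is thus at most $10\sqrt R\,\gamma'/\tau$. By (8) with $\kappa=\sqrt R$, this is at most $k^{-1/2}\eta$. Hence $p$ is confined. ∎

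### Proof of Theorem 4

Suppose that such a learner exists. Apply Assumption 1 with $c=2n$, so that the generator has $A^2\ge Rm$ output bits. We construct a distinguisher.

Given the tuples and a challenge string, index the first $Rm$ tuples as $I_{xj}$ and the corresponding bits as $z_{xj}$. Draw $\xi$, and build the game with $\lambda=\eta$, $\ell=k$ and $D=d$. Its tests are the pairs $(j,b)\in[m]\times\{\pm1\}^d$, with index $j$ and sign $P(b)$. Let $e_s(x,(j,b))$ be the Hamming distance between $s_{I_{xj}}$ and $b$. The features can be written down from the tuples and $\xi$ alone.

Draw $T$ observations from $\sigma_z$, which requires only $z$ and $\xi$. Run the learner, and accept if its prediction succeeds. This is the comparison
$$\prod_{a\in V_z}\big(RM\,\hat\sigma(a)\big)^2\ge B^{-RM}$$
between rational numbers. The whole procedure takes time polynomial in $k$, with negligible error from sampling by fair coins.

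If the challenge is uniform, then $z$ is independent of the tuples and $\xi$. By Lemma 3, the distinguisher accepts with probability at most $0.1+o(1)$.

Suppose instead that $z_{xj}=P(s_{I_{xj}})$ for a seed $s$. For each $(x,j)$, the only test of index $j$ active for $x$ is $(j,s_{I_{xj}})$, and its sign is $z_{xj}$. So Lemma 4 applies with $\Sigma=\{s\}$ whenever $\xi$ is typical. In that event $\sigma_z$ is an exact correlated equilibrium under $w^*=w_s$, and every member of $C_\gamma(\sigma_z,w^*)$ is confined. The informed guarantee and Lemmas 2 and 5 give acceptance with probability at least $0.72-o(1)$.

The advantage exceeds $1/3$ for all large $k$, contrary to Assumption 1. ∎

## References

- Y. Babichenko, S. Barman and R. Peretz. Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research*, 2017.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
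- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021. arXiv:2101.08303.
- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.
- M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- V. Kuleshov and O. Schrijvers. Inverse game theory: learning utilities in succinct games. *WINE*, 2015.
- J. Liao, Z. Zhu, E. Fang, Z. Yang and V. Tarokh. Decoding rewards in competitive games: inverse game theory with entropy regularization. arXiv:2601.12707, 2026.
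- L. Ortiz, R. Schapire and S. Kakade. Maximum entropy correlated equilibria. *AISTATS*, 2007.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. *NeurIPS*, 2024.
- F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.
- M. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
- K. Waugh, B. D. Ziebart and J. A. Bagnell. Computational rationalization: the inverse equilibrium problem. arXiv:1308.3506, 2013.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
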